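\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\sH}{\mathsf H}
\newcommand{\sI}{\mathsf I}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}
\title{Unsupervised learning of binary vectors:\\ the learning curve down to the last error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A direction $\bm B\in\{-1,+1\}^N$ is to be estimated from patterns that are standard Gaussian except along $\bm B$, where their density is multiplied by $e^{-U}$. Replica theory predicts the fraction of wrong components when the number of patterns is proportional to $N$. We prove that this learning curve stays exact all the way to perfect learning. For every potential $U$ with finite moments, however irregular, and every $1\le k=o(N)$, making fewer than $k$ errors has a sharp threshold in the number of patterns, given by an explicit one-dimensional maximum. Gibbs learning succeeds above it and every estimator fails below it. No finite number of moments would suffice. We obtain a necessary and sufficient condition for perfect learning from $O(N)$ patterns, a transition of infinite order at $4N$ patterns for Rayleigh projections, and the Poisson law of the last errors in the Gaussian scenario.
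\end{abstract}

\section{Introduction}

A discrete parameter, unlike a continuous one, can be learned without any error. Mean-field theory seems badly placed to say when this happens, because its order parameters do not distinguish a perfect estimate from one with $o(N)$ mistakes. The purpose of this paper is to show that, for a whole family of disordered models, it gives the right answer nevertheless.

The family is a classical one in unsupervised learning~\cite{BM94,WN,RV}. A vector $\bm B$ is drawn uniformly from $\{-1,+1\}^N$. Given $\bm B$, the data $D$ consist of $p=\alpha N$ independent patterns $\bm\xi^\mu$ with law
\begin{equation}
L\big(\bm B\cdot\bm\xi/\sqrt N\big)\,\gamma_N(d\bm\xi),\qquad L=e^{-U},
\end{equation}
where $\gamma_N$ is the standard Gaussian measure. The known potential $U$ is any Borel function with values in $(-\infty,+\infty]$ for which this is a probability measure. We write $b=\bm B\cdot\bm\xi/\sqrt N$. In the \emph{Gaussian scenario}, $b$ is normal with mean $B$ and variance $1-A$.

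Copelli and Van den Broeck~\cite{CV} analysed that scenario under a replica symmetric ansatz. They found the overlap $R_G(\alpha)$ of Gibbs learning, its exponential approach to $1$, and the performance of the best continuous and best binary estimators. General potentials were treated in the same way in~\cite{CVO}, where singular potentials were noted to give $R_G=1$ at finite $\alpha$. Uezu~\cite{Uezu} classified power-law singularities in a supervised analogue, again with replicas.

Rigorous work is of two kinds. At fixed $\alpha$, there are the bounds of Herschkowitz and Opper~\cite{HO} and the replica formula for positively spiked matrices~\cite{Mio}. For supervised generalized linear models, Barbier, Krzakala, Macris, Miolane and Zdeborov\'a~\cite{BKMMZ} proved the replica formula and located \emph{almost} exact recovery, and posterior marginals are studied in~\cite{SS}. These results do not resolve $o(N)$ errors. Exact recovery, on the other hand, is understood in particular models such as Gaussian mixtures~\cite{Nd} and hidden communities~\cite{HWX}, through a macroscopic condition and a test on a single coordinate. For an irregular $U$, all the scales between these two have to be controlled.

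The question addressed here is how many patterns are needed to make fewer than $k$ errors, for arbitrary $U$ and arbitrary $k=o(N)$. Theorem~\ref{main}, our main result, answers it with a single formula. We know of no earlier sharp threshold of this generality, even for $k=1$.

Section~\ref{fixed} gives the theory at fixed $\alpha$. Section~\ref{gibbs} states the threshold and shows that Gibbs learning attains it, and section~\ref{bayes} shows that no estimator does better. Special distributions are worked out in section~\ref{special}, and section~\ref{concl} concludes. The fixed-$\alpha$ theorem is proved in the appendix.

\section{Unsupervised learning}\label{fixed}

Let $\D x=\gamma_1(dx)$ and $H(x)=\int_x^\infty\D z$. The letter $z$ denotes an independent standard Gaussian variable, $\sH$ and $\sI$ denote entropy and mutual information, and $h_2$ is the binary entropy. We assume throughout that $K=\E\ln L(b)$ satisfies $0<K<\infty$.

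\emph{Gibbs learning} draws $\bm J$ from the posterior
\[
P(\bm J|D)\propto\prod_\mu L(\bm J\cdot\bm\xi^\mu/\sqrt N),\qquad \bm J\in\{-1,+1\}^N .
\]
An estimator is any, possibly randomized, function $\bm J$ of $D$. Its overlap is $\bm J\cdot\bm B/N$, and its errors are the components where it differs from $\bm B$. If $U$ is even (almost everywhere), both are measured against the nearer of $\pm\bm B$.

Two functions enter the replica theory. For the first, let $\mathcal P_\rho$ be the law of $\rho b+\sqrt{1-\rho^2}\,z$, and let $G(q,x)=\E L(x+\sqrt{1-q}\,z)$. Then $L_q(x)=G(q,\sqrt q\,x)$ is the density of $\mathcal P_{\sqrt q}$ with respect to $\D x$. Put
\begin{equation}
\Psi(q)=\int\D x\,L_q\ln L_q,\qquad \Delta(u)=\Psi(1)-\Psi(1-u).
\end{equation}
With $W$ a Brownian motion, de Bruijn's identity reads (see, e.g., \cite{Le})
\begin{equation}\label{bruijn}
2\Psi'(q)=\E\,\frac{(\partial_xG)^2}{G}(q,W_q)=\frac1q\int\D x\,\frac{(L_q')^2}{L_q},\qquad 0<q<1 .
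\end{equation}
Both $G(q,W_q)$ and $\partial_xG(q,W_q)$ are martingales and $x^2/y$ is jointly convex, so $\Psi'$ is nondecreasing. It is positive because $L\not\equiv1$. Together with lower semicontinuity of relative entropy, this shows that $\Delta$ is continuous, concave and strictly increasing, from $\Delta(0)=0$ to $\Delta(1)=K$. For a mixture $L=(1-w)L^0+wL^1$, the information that one sample carries about its component gives
\begin{equation}\label{mix}
0\le(1-w)\Psi^0+w\Psi^1-\Psi\le h_2(w).
\end{equation}

For the second function, let $h(r)=\sH(B_1|\sqrt rB_1+z)$. Then $h'=-v/2$~\cite{GSV}, where
\begin{equation}\label{v}
v(r)=1-\E\tanh(r+\sqrt r z)=e^{-r/2}\,\E\frac1{\cosh\sqrt r z}\sim\sqrt{\frac\pi{2r}}\,e^{-r/2}\quad(r\to\infty)
\end{equation}
decreases strictly from $1$ to $0$. Put
\begin{equation}
S(u)=\inf_{r\ge0}\{h(r)+ru/2\},\qquad s(\alpha)=\max_{0\le u\le1}\{S(u)-\alpha\Delta(u)\}.
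\end{equation}
We have $S(0)=0$, $S(1)=\ln2$ and $S'=v^{-1}/2$. Hence $S(u)\sim u\ln(1/u)$ as $u\to0$.

The function $s$ is convex, and its maximizer $u(\alpha)$ is unique exactly when $s$ is differentiable at $\alpha$. This excludes at most countably many values. Set $R_G=1-u(\alpha)$ and $\hat R_G=v^{-1}(u(\alpha))\in[0,\infty]$. At an interior maximum, $\hat R_G=2\alpha\Psi'(R_G)$. In the Gaussian scenario $2\Psi'(q)=B^2+A^2q/(1-Aq)$, and these are the saddle point equations of~\cite{CV}.

Finally, let $\bm M=\E[\bm B|D]$ be the center of mass. For even $U$, let $\bm M\bm M^T$ instead be a best rank-one approximation of $\E[\bm B\bm B^T|D]$.

\begin{theorem}\label{rs}
Let $p/N\to\alpha\in(0,\infty)$. Then $-N^{-1}\ln P(\bm B|D)\to s(\alpha)$ in $L^1$. If $u(\alpha)$ is unique, the Gibbs overlap tends to $R_G$ in probability. The largest expected overlap then tends to $\sqrt{R_G}$ among estimators of norm $\sqrt N$, and to $1-2H(\hat R_G^{1/2})$ among binary estimators. These limits are attained by normalizing and by clipping $\bm M$, respectively.
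\end{theorem}

This confirms the learning curves of~\cite{CV,CVO} with no regularity assumption. Its entropy formula is the unsupervised counterpart of that in~\cite{BKMMZ}, and our proof of it follows their method.

One estimate will be used twice. Let $D_n$ be the first $n$ patterns and $X_n=-\ln P(\bm B|D_n)$. Then
\begin{equation}\label{iota}
X_{n-1}-X_n=\imath=\ln\frac{L(b_n)}{\pi(\bm\xi^n)},\qquad \pi(\bm\xi)=\sum_{\bm J}P(\bm J|D_{n-1})L(\bm J\cdot\bm\xi/\sqrt N).
\end{equation}
Clearly $\E e^{-\imath}\le1$. Given $D_{n-1}$, the pattern $\bm\xi^n$ has density $\pi$ with respect to $\gamma_N$, so $\Pr(\pi(\bm\xi^n)<e^{-t})\le e^{-t}$. Therefore
\begin{equation}\label{tail}
\Pr(|\imath|>2t)\le\Pr(\ln L(b)>t)+2e^{-t}.
\end{equation}
By the sign symmetry of the model, conditioning on $\bm B$ changes neither the law of $X_n$ nor that of $\imath$.

\section{Gibbs learning}\label{gibbs}

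\subsection{Asymptotics}

Define
\begin{equation}\label{astar}
\alpha^*(\epsilon)=\max_{\epsilon\le u\le1}\frac{S(u)}{\Delta(u)},\qquad \alpha_c=\lim_{\epsilon\to0}\alpha^*(\epsilon)\in(0,\infty].
\end{equation}
Our only further hypothesis is
\begin{equation}\label{mom}
\E|U(b)|^m<\infty\quad\text{for every }m.
\end{equation}
It holds, for instance, whenever $b$ has a bounded density and finite moments. The density may vanish on any set and may be nowhere continuous.

\begin{theorem}\label{main}
Assume~\eqref{mom}. Fix $\delta\in(0,1)$, and let $k=k_N\ge1$ be integers with $k=o(N)$.
\begin{enumerate}
\item[(i)] If $p\ge(1+\delta)N\alpha^*(k/N)$, Gibbs learning makes fewer than $k$ errors with probability tending to one.
\item[(ii)] If $p\le(1-\delta)N\alpha^*(k/N)$, the probability of making fewer than $k$ errors tends to zero, uniformly over all binary estimators.
\end{enumerate}
In particular, perfect learning has the sharp threshold $N\alpha^*(1/N)$. It is possible with $O(N)$ patterns if and only if
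\begin{equation}\label{crit}
\liminf_{u\to0}\frac{\Delta(u)}{u\ln(1/u)}>0,
\end{equation}
and the threshold is then $\alpha_cN$.
\end{theorem}

The last two sentences follow from (i), (ii) and $S(u)\sim u\ln(1/u)$.

For small $\epsilon$, the function $\alpha^*$ inverts the replica learning curve. Indeed, if $\alpha>\alpha^*(\epsilon)$, then $S-\alpha\Delta<0$ on $[\epsilon,1]$, so $u(\alpha)<\epsilon$. Suppose instead that $\alpha\le(1-\delta)\alpha^*(\epsilon)$, and let $u$ attain the maximum in~\eqref{astar}. If $u$ is small, concavity of $\Delta$ gives, with $\lambda=2/\delta$,
\[
s(\alpha)\ge S(\lambda u)-(1-\delta)\lambda S(u)>S(u)\ge S(\epsilon).
\]
Otherwise $s(\alpha)\ge\delta S(u)>S(\epsilon)$ for small $\epsilon$. As $s(\alpha)\le S(u(\alpha))$, both cases give $u(\alpha)>\epsilon$. Theorem~\ref{main} thus says that the curve computed at $N=\infty$ predicts the correct number of patterns even at $1-R_G=1/N$.

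\subsection{Nearby directions}

Expand $f=\sqrt L$ in orthonormal Hermite polynomials, with coefficients $f_j$, so that $\sum_jf_j^2=1$. For two directions with overlap $\rho$, Mehler's formula gives
\begin{equation}\label{beta}
\int\gamma_N(d\bm\xi)\,f\Big(\frac{\bm B\cdot\bm\xi}{\sqrt N}\Big)f\Big(\frac{\bm J\cdot\bm\xi}{\sqrt N}\Big)=\sum_jf_j^2\rho^j=:\beta(\rho).
\end{equation}
Let $\chi(\epsilon)=1-\beta(1-\epsilon)$. This is concave on $[0,1]$, so $\chi(\epsilon)\ge\epsilon\chi(1)>0$.

A first moment bound involves $\chi$, whereas the replica curve involves $\Delta$. At a given scale the two need not have a universal ratio. The key point is that the sharp constant reappears if $\Delta$ is read at a slightly coarser scale.

\begin{lemma}\label{compare}
Assume~\eqref{mom} and fix $\theta\in(0,1)$. As $\epsilon\to0$, with $u=\epsilon^{1-\theta}$,
\[
\Delta(u)/u\le(2+o(1))\,\chi(\epsilon)/\epsilon .
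\]
\end{lemma}

\begin{proof}
Put $\eta=\epsilon^{\theta/4}$ and $\chi=\chi(\epsilon)$. Let $g$ be the part of $f$ of Hermite degree $j\le\eta/\epsilon$. The quantity $1-(1-\epsilon)^j$ is at least $(1-\eta)j\epsilon$ for these $j$, and at least $\eta/2$ for the others. Hence, in $L^2(\D x)$,
\begin{equation}\label{split}
\|g'\|^2\le\frac{\chi}{(1-\eta)\epsilon},\qquad\|f-g\|^2\le\frac{2\chi}\eta .
\end{equation}

Evaluate $f$ and $g$ at $\sqrt{1-u}\,x+\sqrt u\,z$, with $x$ standard Gaussian. Write $\Ent_zF=\E_zF\ln F-\E_zF\ln\E_zF$, so that $\Delta(u)=\E_x\Ent_zf^2$. The function $\Phi(a,c)=a^2\ln(a^2/c^2)-a^2+c^2$ is nonnegative, and for $c$ independent of $z$,
\[
\E_z\Phi(|F|,c)=\Ent_zF^2+\Phi\big((\E_zF^2)^{1/2},c\big).
\]
Choose $c^2=\E_zg^2+\epsilon^2$. The Gaussian logarithmic Sobolev inequality $\Ent F^2\le2\E(F')^2$~\cite{Gr}, applied in $z$, gives the second of the bounds
\begin{equation}\label{lsi}
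\Delta(u)\le\E\Phi(f,c),\qquad\E\Phi(|g|,c)\le2u\|g'\|^2+\epsilon^2 .
\end{equation}

The map $a\mapsto\sqrt{\Phi(a,c)}$ decreases on $[0,c]$ and increases on $[c,\infty)$. Differentiation shows that its slope is at most $C\sqrt{1+\ln_+(a/c)}$ in absolute value, with $C$ universal. If $f\le c$, compare $f$ with $\min(|g|,c)$. If $f>c$, we have $\Phi(f,c)\le\Phi(|g|,c)$ unless $|g|<f$, in which case $f-|g|\le\min(|f-g|,f)$. Since $c\ge\epsilon$, in all cases
\[
\sqrt{\Phi(f,c)}\le\sqrt{\Phi(|g|,c)}+CZ,\qquad Z^2=(f-g)^2+\min\{(f-g)^2,f^2\}\ln_+(f/\epsilon).
\]
Split according to whether $\ln(f/\epsilon)\le1/\eta$. For small $\epsilon$, equations~\eqref{split} and~\eqref{mom} give
\[
\E Z^2\le(1+1/\eta)\|f-g\|^2+\E[\ln L(b);\ln L(b)>1/\eta]\le4\chi\epsilon^{-\theta/2}+O(\epsilon^2).
\]
This is $o(u\chi/\epsilon)$, because $u\chi/\epsilon=\chi\epsilon^{-\theta}$ and $\chi\ge\epsilon\chi(1)$. Minkowski's inequality with~\eqref{split} and~\eqref{lsi} completes the proof.
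\end{proof}

\subsection{Counting the errors}

We now prove Theorem~\ref{main}(i). The posterior probability of a fixed $\bm J$ is at most the minimum of $1$ and its likelihood ratio to $\bm B$. It is therefore at most the square root of this ratio. By~\eqref{beta}, the probability that the Gibbs vector is at Hamming distance $j$ from $\bm B$ is at most
\begin{equation}\label{union}
\binom Nj\beta(1-2j/N)^p .
\end{equation}

Choose $\theta$ so that $(1+\delta)(1-\theta)>1+\delta/2$. For $j\ge k$, put $\epsilon=2j/N$ and $u=\epsilon^{1-\theta}$. Since $u\ge k/N$, the hypothesis gives $p\Delta(u)\ge(1+\delta)NS(u)$. By Lemma~\ref{compare}, there is a fixed $\epsilon_0\in(0,1/2)$ such that, for $k\le j\le\epsilon_0N$,
\[
p\chi(\epsilon)\ge(1+\delta/2)\,j\ln(eN/j).
\]
The sum of~\eqref{union} over these $j$ is at most $\sum_{1\le j\le\epsilon_0N}(eN/j)^{-\delta j/2}$, which tends to zero by dominated convergence. For even $U$, the neighbourhood of $-\bm B$ contributes the same amount.

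It remains to exclude more than $\epsilon_0N$ errors. Pass to a subsequence on which $p/N$ converges in $(0,\infty]$. A finite limit is at least $(1+\delta)\alpha_c$. Then $u=0$ is the unique maximizer, and Theorem~\ref{rs} applies with $R_G=1$. If $p/N\to\infty$, we use~\eqref{union} again. We have $\beta(\rho)<1$ for $|\rho|<1$, and also at $\rho=-1$ unless $U$ is even. Thus $\beta$ is bounded away from $1$ on the remaining range, and $2^N\beta^p\to0$. \qed

\section{Optimal learning: the Bayesian bound}\label{bayes}

We turn to Theorem~\ref{main}(ii). At most $V=2(eN/k)^k$ vectors are compatible with a given estimate having fewer than $k$ errors. An estimator based on $n$ patterns therefore succeeds with probability at most
\begin{equation}\label{list}
\Pr(X_n<t)+Ve^{-t}\qquad\text{for every }t.
\end{equation}
Patterns can be discarded, so we are free to use any $n\ge p$.

Let $u=u_N\ge k/N$ attain the maximum in $\alpha^*(k/N)$, and pass to a subsequence on which it converges. Suppose the limit $u_0$ is positive, and put $\alpha=(1-\delta)S(u_0)/\Delta(u_0)$. Then $s(\alpha)\ge\delta S(u_0)>0$ and $\ln V=o(N)$. Theorem~\ref{rs} and~\eqref{list}, with $n\ge p$ and $n/N\to\alpha$, give the claim.

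From now on $u\to0$. Set
\[
\ell=\ln(1/u),\qquad n_0=Nu\ell/\Delta(u),\qquad n_1=\lfloor(1-\delta/2)n_0\rfloor .
\]
Then $n_0\sim N\alpha^*(k/N)\ge N\ln2/K$. Also $n_0\le N\ln N/K$, because $\Delta(u)\ge Ku$. For large $N$ we have $n_1-p\ge\delta n_0/3$.

\subsection{Smoothing the patterns}

Write $\sH_n=\E X_n=\sH(\bm B|D_n)$. We claim that, for large $N$,
\begin{equation}\label{entlow}
\sH_n\ge Nu^{1-\delta/3}\ge N^{\delta/3}\qquad(n\le n_1).
\end{equation}
Single-component tests on the original data may be far too easy to show this. We first add noise, which produces the smoothed potential used in~\cite{HO} for a different purpose.

Replace each pattern by $\sqrt{1-u}\,\bm\xi+\sqrt u\,\bm z$. The new data $\tilde D_n$ follow the model with $L_{1-u}$ in place of $L$. Now $\sI(\bm B;D_n)$ equals $n\Psi(1)$ minus the relative entropy of the law of $D_n$ with respect to $\gamma_N^{\otimes n}$. The same holds for $\tilde D_n$ with $\Psi(1-u)$, and the noise decreases this relative entropy. Using also the chain rule,
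\begin{equation}\label{smooth}
\sH_n\ge\sH(\bm B|\tilde D_n)-n\Delta(u)\ge N\,\sH(B_1|B_2,\dots,B_N,\tilde D_n)-Nu\ell .
\end{equation}

Given $B_2,\dots,B_N$, let $P_\pm$ be the densities of one noisy pattern when $B_1=\pm1$. Since $h_2(x)\ge2\ln2\,\min(x,1-x)$, the last entropy is at least $\ln2\int\min(P_+^{\otimes n},P_-^{\otimes n})$.

Let $\tilde\beta=\int\sqrt{P_+P_-}$. Apply~\eqref{beta} to $\tilde f=\sqrt{L_{1-u}}$, followed by~\eqref{bruijn} and convexity of $\Psi$:
\[
1-\tilde\beta\le\frac2N\sum_jj\tilde f_j^2=\frac2N\|\tilde f'\|^2\le\frac{\Psi'(1-u)}N\le\frac{\Delta(u)}{Nu}=\frac\ell{n_0}\to0 .
\]
We use the usual tilting argument of hypothesis testing. Let $\E_*$ refer to the density $\sqrt{P_+P_-}/\tilde\beta$, and put $\lambda=\frac12\ln(P_+/P_-)$. Reflection of the first coordinate gives $\E_*\lambda=0$. The inequality $xy\ln^2(x/y)\le(x-y)^2$, applied to $\sqrt{P_\pm}$, gives $\E_*\lambda^2\le2(1-\tilde\beta)/\tilde\beta$. By Jensen's inequality,
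\[
\int\min(P_+^{\otimes n},P_-^{\otimes n})=\tilde\beta^n\,\E_*e^{-|\lambda_1+\dots+\lambda_n|}\ge\tilde\beta^ne^{-\sqrt{n\E_*\lambda^2}}\ge e^{-(1-\delta/2+o(1))\ell}.
\]
So the first term on the right of~\eqref{smooth} is at least $Nu^{1-\delta/2+o(1)}$. It dominates $Nu\ell$, and~\eqref{entlow} follows.

\subsection{Fluctuations}

We must still pass from the mean of $X_n$ to its typical value. An $O(N)$ variance bound would be useless, since $\sH_n$ may be a small power of $N$. We instead choose $n$ so that the variance is controlled by $\sH_n$ itself.

Since $\sH_p\le N$ and $\sH_{n_1}\ge1$, the numbers $\ln(\sH_{n-1}/\sH_n)$ with $p<n\le n_1$ sum to at most $\ln N$. One of them is at most $3\ln N/(\delta n_0)=o(1)$. For this $n$, the increment~\eqref{iota} satisfies
\[
n\,\E\imath=n(\sH_{n-1}-\sH_n)=O(\sH_n\ln N).
\]
For $T\ge0$ and $x\le T$ one has $x^2\le(2+T)(x+e^{-x}-1)$, and the right side is nonnegative for all $x$. As $\E e^{-\imath}\le1$,
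\[
\E\imath^2\le(2+T)\,\E\imath+\E[\imath^2;\imath>T].
\]
Take $T=N^{\delta/6}$. By~\eqref{tail} and~\eqref{mom}, the last term is $O(N^{-2})$.

Given $\bm B$, the patterns are independent. The Efron--Stein inequality bounds the variance by the sum of the mean squared changes caused by deleting one pattern~\cite{BLM}. With~\eqref{entlow},
\[
\operatorname{Var}X_n\le n\,\E\imath^2=O(N^{\delta/6}\sH_n\ln N)=o(\sH_n^2).
\]
Finally, $\ln V\le\ln2+Nu(1+\ell)=o(\sH_n)$. Taking $t=\sH_n/2$ in~\eqref{list} finishes the proof of Theorem~\ref{main}. \qed

\section{Special distributions}\label{special}

\subsection{The smooth case}

Let $I=2\Delta'(0+)$, which for smooth $U$ is the Fisher information $\E U'(b)^2$. If $I<\infty$, then
\begin{equation}\label{fisher}
\alpha^*(\epsilon)\sim2\ln(1/\epsilon)/I .
\end{equation}
Under~\eqref{mom}, perfect learning therefore occurs at $2N\ln N/I$ patterns. When $\alpha\to\infty$ with $\alpha I\le(2-\delta)\ln N$, Gibbs learning makes $Ne^{-(1+o(1))\alpha I/2}$ errors with probability tending to one.

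In the Gaussian scenario $I=B^2+A^2/(1-A)$, and the threshold can be resolved further. A Poisson law of the following kind was found by Hu and Lu~\cite{HL} for a convex decoder in the linear model.

\begin{proposition}
In the Gaussian scenario, let $\alpha I=2\ln N-\ln\ln N+x+o(1)$. The number of Gibbs errors converges in law to a Poisson variable of mean $\frac{\sqrt\pi}4e^{-x/2}$. The largest possible probability of perfect learning tends to $\exp(-\frac1{2\sqrt\pi}e^{-x/2})$.
\end{proposition}

\begin{proof}
Take $\bm B=(1,\dots,1)$, and put $r=\alpha I$ and $c=U''$. By Theorem~\ref{main} and~\eqref{fisher}, all but $o(1)$ of the posterior mass lies, with high probability, on error sets $T$ with $|T|\le N^{1/10}$. The logarithm of the weight of $T$, relative to $T=\emptyset$, is
\[
\frac2{\sqrt N}\sum_{i\in T}\sum_\mu U'(b_\mu)\xi_i^\mu-\frac{2c}N\sum_{i,j\in T}\sum_\mu\xi_i^\mu\xi_j^\mu .
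\]
Write $\xi_i^\mu=z_i^\mu+(b_\mu-\bar z_\mu)/\sqrt N$, with standard Gaussians $z_i^\mu$ independent of the $b_\mu$, and $\bar z_\mu=\sum_iz_i^\mu/\sqrt N$. Integration by parts gives $\E\,bU'(b)=c-I$. By Bernstein's inequality, with high probability the following hold for all $i,j$, up to $O(N^{-2/5})$:
\[
\frac1N\sum_\mu\xi^\mu_i\xi^\mu_j\simeq\alpha\delta_{ij},\quad\ \frac1N\sum_\mu U'(b_\mu)(b_\mu-\bar z_\mu)\simeq\alpha(c-I),\quad\ \sigma^2:=\frac1N\sum_\mu U'(b_\mu)^2\simeq r.
\]
The variables $g_i=-\sum_\mu U'(b_\mu)z_i^\mu/(\sigma\sqrt N)$ are independent standard Gaussians. The logarithm of the weight is thus $-2\sum_{i\in T}y_i+o(1)$, uniformly for $|T|\le N^{1/10}$, where $y_i=r+\sqrt rg_i$.

Under the product measure with these weights, averaged over $g$, the size $|T|$ is binomial with parameters $N$ and $v(r)/2$. Its mean is bounded, so this measure also lives on small sets. It is therefore $o(1)$-close to the posterior in total variation. Its largest atom has mean $(\frac12+\frac12\E|\tanh y_1|)^N=(1-H(\sqrt r))^N$, by the identity
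\begin{equation}\label{ident}
\E|\tanh(r+\sqrt rz)|=1-2H(\sqrt r)
\end{equation}
from the appendix of~\cite{CV}. Now use~\eqref{v} and $H(\sqrt r)\sim e^{-r/2}/\sqrt{2\pi r}$.
\end{proof}

The two constants have ratio $2/\pi$. This is the ratio of the optimal and Gibbs error rates predicted in~\cite{CV}, so that prediction also survives to the last error.

\subsection{The singular case}

If $L$ has a jump, the term $\Ent_zf^2$ in the proof of Lemma~\ref{compare} stays bounded below for $x$ in an interval of length $\sqrt u$. Then $\Delta(u)\ge c\sqrt u$, and the ratio $S/\Delta$ has its maximum at a positive $u$. Under~\eqref{mom}, perfect learning arrives at $\alpha_c$ through a first order transition.

The borderline of~\eqref{crit} gives a third behaviour, which is neither an exponential tail nor a jump. It arises for a density vanishing linearly, the ``almost smooth'' case of classical statistics~\cite{IH}.

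\begin{proposition}
Let $b$ have the Rayleigh density $be^{-b^2/2}$ on $b>0$. Then perfect learning has the sharp threshold $4N$. For $\alpha<4$ one has $R_G<1$, and as $\alpha\uparrow4$,
\[
1-R_G=(4-\alpha)^{(2+o(1))/(4-\alpha)} .
\]
\end{proposition}

\begin{proof}
Here $L(b)=\sqrt{2\pi}\max(b,0)$, and~\eqref{mom} holds. With $F=1-H$ and $q=1-u$, equation~\eqref{bruijn} becomes
\[
2\Delta'(u)=q^{-1/2}\int e^{-uy^2/2q}\,\psi(y)\,dy,\qquad\psi=\frac{F^2}{yF+F'} .
\]
The function $\psi(y)-y^{-1}1_{y>1}$ is integrable. Hence
\begin{equation}\label{ray}
2\Delta'(u)=\tfrac12\ln(1/u)+O(1)\qquad(u\to0),
\end{equation}
and $S/\Delta\to4$.

For $y\ge0$ we have $y(1-F)\le F'$ and $yF'\le F-\frac12$. So
\[
y^2F(1-F)+yF'\le(F-\tfrac12)(1+F)\le F^2,
\]
which says that $\psi(y)\ge y/(1+y^2)$. Let $\tau$ be exponential with mean one, so that $2e^{\E\ln\tau}=1.12\ldots>1$. Jensen's inequality in the variable $\ln\tau$ gives
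\[
2\Delta'(u)\ge\frac12\int_0^\infty\frac{e^{-ut/2q}}{1+t}\,dt=\frac12\E\ln\Big(1+\frac{2q\tau}u\Big)\ge\frac12\ln\frac1u .
\]
By~\eqref{v}, $S'(u)<\ln(1/u)$ for $0<u<1$. Thus $S<4\Delta$ on $(0,1]$, and $\alpha_c=4$.

It follows that every maximizer $u$ is positive for $\alpha<4$ and tends to zero as $\alpha\uparrow4$. It satisfies $r=2\alpha\Delta'(u)$ with $u=v(r)$. Equations~\eqref{v} and~\eqref{ray} turn this into $(4-\alpha)r=\alpha\ln r+O(1)$. Therefore $\ln u\sim-r/2\sim2\ln(4-\alpha)/(4-\alpha)$.
\end{proof}

\subsection{The moment condition}

Hypothesis~\eqref{mom} cannot be replaced by any finite part of it. Very rare and very informative patterns contribute to $\Delta$ without appearing in the data.

\begin{proposition}
For every $m\ge1$ there is a potential with $\E|U(b)|^m<\infty$ for which Theorem~\ref{main}(i) fails at $k=1$.
\end{proposition}

\begin{proof}
Let $c=1/(4m)$ and $L^{(0)}(b)=e^{b-1/2}$. For a rapidly increasing sequence $N_j$, put $w_j=N_j^{-1-c}$, $M_j=N_j^{3c}$ and
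\[
L^{(j)}=(1-w_j)L^{(j-1)}+w_jg_j .
\]
Here $g_j\le Ce^{M_j}$ is a smooth density with respect to $\D x$, supported in $[\frac12e^{-M_j},e^{-M_j}]$. Each $L^{(j)}$ satisfies~\eqref{mom} and has finite Fisher information $I_j$. The limit $L$ has $\E|U(b)|^m<\infty$, since $\sum w_jM_j^m<\infty$.

We choose $N=N_j$ large once $L^{(j-1)}$ is fixed. Write $L=(1-w)L^{(j-1)}+wg$, where $w_j\le w\le2w_j$ and $g$ is supported in $[0,e^{-M_j}]$. Then $\Psi^g(1)\ge M_j$, while convexity of relative entropy gives $\Psi^g(1-u)\le\frac12\ln(e/u)$. By~\eqref{mix},
\[
\Delta(u)\ge(1-w)\Delta^{(j-1)}(u)+\tfrac12N^{-1+2c}\qquad(u\ge1/N).
\]
So $S/\Delta$ is negligible on $[1/N,N^{-1+c}]$, and~\eqref{fisher} gives
\[
\alpha^*(1/N)\le(2(1-c)+o(1))\ln N/I_{j-1}.
\]
Take $p=\lfloor(2-c)N\ln N/I_{j-1}\rfloor$, which exceeds $(1+c/3)N\alpha^*(1/N)$. Under $L^{(j-1)}$, every estimator fails with probability $1-o(1)$, by Theorem~\ref{main}(ii). The data under $L$ differ from those under $L^{(j-1)}$ by at most $pw=o(1)$ in total variation. Gibbs learning therefore fails under $L$ too.
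\end{proof}

\section{Conclusions}\label{concl}

The replica learning curve of a binary direction is valid far beyond the limit in which it was derived. For every potential with finite moments, it gives the sharp number of patterns needed to reach any sublinear number of errors, including none. Gibbs learning is optimal to leading order at each of these accuracies.

The approach to perfect learning is decided by comparing $\Delta(u)$ with $u\ln(1/u)$. Smooth potentials give an exponential decay, jumps give a first order transition, and the Rayleigh law gives a transition of infinite order. All these statements concern information. They do not provide an efficient way of sampling the posterior, and the computational threshold for a general potential is left open.

\section*{Appendix}

We prove Theorem~\ref{rs}. The second step is the adaptive interpolation of Barbier and Macris~\cite{BaM,BKMMZ}. Perturbation by side information, used in the other two steps, is also standard in that literature.

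\paragraph{Concentration.}
Fix $a\in(0,1)$. For each $i$, reveal $rB_i+W_i(r)$, with independent Brownian motions $W_i$. Reveal also a Poisson$(\theta)$ number of independent signs with mean $aB_i$. Call this information $Y$. Let $\bm m$ and $C$ be the mean and covariance of $\bm B$ given $(D,Y)$, and put
\[
s_N(p,r,\theta)=\sH(\bm B|D,Y)/N,\qquad u_N=1-\E|\bm m|^2/N .
\]
Let $\phi(x)=\ln2-h_2(\frac{1+x}2)=\sum_{j\ge1}x^{2j}/(2j(2j-1))$, and let $\|\cdot\|$ be the Frobenius norm. The standard identities for Gaussian channels~\cite{GSV,GWSV} and the chain rule give
\begin{gather*}
\partial_rs_N=-u_N/2,\qquad\partial_ru_N=-\E\|C\|^2/N,\qquad\partial_\theta s_N=\E\phi(am_1)-\phi(a),\\
N[s_N(p)-s_N(p+1)]=\sI(\bm B;\bm\xi^{p+1}|D,Y)=K-\E\int\pi\ln\pi\,d\gamma_N\in[0,K].
\end{gather*}
Here $\pi$ is as in~\eqref{iota}, with the posterior given $(D,Y)$. A conditionally independent observation carries less information when more is already known, so $s_N$ is convex in each variable separately.

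Let $X=-\ln P(\bm B|D,Y)$ and fix $T<\infty$. Given $\bm B$, this is a function of $p+N$ independent blocks, namely the patterns and the observations of each component. Deleting one block changes $X$ by an amount obeying~\eqref{tail}. For a component, take the marginal law of its observations as reference, so that $L$ is replaced by a ratio at most $2$. These changes are therefore uniformly integrable. Truncate them in the Doob martingale of $X$, and bound the truncated part in $L^2$ and the rest in $L^1$. This gives
\begin{equation}\label{conc}
\E|X-\E X|\le N\kappa_N,\qquad N^{-1/2}\le\kappa_N\to0,
\end{equation}
uniformly in $p\le TN$, $r$ and $\theta$.

It\^o's formula in $r$ reads $dX=-\frac12|\bm B-\bm m|^2dr-(\bm B-\bm m)\cdot d\bm W$. For $\eta\le1$, the average of $|\bm B-\bm m|^2/N$ over $[r,r+\eta]$ is thus within $O(\kappa_N/\eta)$ of its mean in $L^1$. Moreover $\E|\bm m(r')-\bm m(r)|^2=N(u_N(r)-u_N(r'))$ for $r'>r$. Conditioning on the observations at time $r$, we obtain
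\[
\E\big|1-|\bm m|^2/N-u_N\big|=O\big(\kappa_N/\eta+\sqrt{u_N(r)-u_N(r+\eta)}\big).
\]
The overlap $Q=\bm J\cdot\bm J'/N$ of two samples from the posterior given $(D,Y)$ has conditional mean $|\bm m|^2/N$. Its conditional variance is $(\|C\|^2+2\bm m^TC\bm m)/N^2\le3\|C\|/N$. Finally,
\[
\int_0^\infty(u_N(r)-u_N(r+\eta))\,dr\le\eta,\qquad\int_0^\infty\E\|C\|^2dr\le N .
\]
Letting $N\to\infty$ and then $\eta\to0$ gives, uniformly in $p\le TN$ and $\theta$,
\begin{equation}\label{over}
\int_0^T\E\big[|Q-1+u_N|+\|C\|/N\big]dr\to0 .
\end{equation}

\paragraph{The entropy.}
Let $h_\theta(r)=s_N(0,r,\theta)$, which does not depend on $N$. Regard $s_N$ and $u_N$ as functions of $t=p/N$ by linear interpolation. We show that
\begin{equation}\label{lim}
s_N(\alpha,r,\theta)\to s(\alpha,r,\theta):=\max_{0\le u\le1}\inf_{x\ge0}\{h_\theta(r+x)+xu/2-\alpha\Delta(u)\}.
\end{equation}
The convergence is then locally uniform, since the $s_N$ are uniformly Lipschitz. With~\eqref{conc}, it proves the first claim of the theorem.

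Suppose first that $L$ is smooth, positive and constant outside a compact set. Then $\Delta'$ is Lipschitz, by~\eqref{bruijn}. The moment $\E\int\pi^jd\gamma_N$ is the mean of a fixed continuous function of the overlap matrix of $j$ posterior samples. This function equals $\int\D x\,L_q^j$ when all off-diagonal overlaps equal $q$. Approximate $x\ln x$ by polynomials on the range of $L$. Then~\eqref{over} yields
\[
\partial_ts_N=-\Delta(u_N)+\mathcal E_N,\qquad\int_0^T\!\!\int_0^T|\mathcal E_N|\,dr\,dt\to0 .
\]
The interpolation in $p$ is harmless here, because it changes $u_N$ by at most $2K/N$ in $L^1(dr)$.

Follow the path $(\alpha-t,r(t))$ with $r(0)=r_0$ and $\dot r=2\Delta'(\lambda(t))$, where $\lambda(t)\in[0,1]$. Then
\begin{equation}\label{sum}
s_N(\alpha,r_0,\theta)=h_\theta(r(\alpha))+\int_0^\alpha[u_N\Delta'(\lambda)-\Delta(u_N)+\mathcal E_N]\,dt .
\end{equation}
We use two choices: $\lambda$ constant, and $\lambda(t)=u_N(\alpha-t,r(t))$. In both, the right side of the differential equation is Lipschitz and nondecreasing in $r$. The flow therefore does not contract distances, and the term $\mathcal E_N$ is $o(1)$ after averaging $r_0$ over $[r,r+\eta]$. This averaging changes the two sides of~\eqref{lim} by $O(\eta)$, and we let $\eta\to0$ after $N\to\infty$.

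Put $x_\lambda=2\alpha\Delta'(\lambda)$ and
\[
\Omega(\lambda)=h_\theta(r_0+x_\lambda)+x_\lambda\lambda/2-\alpha\Delta(\lambda).
\]
For constant $\lambda$, concavity of $\Delta$ bounds~\eqref{sum} below by $\Omega(\lambda)$, apart from the error term. This is at least the infimum in~\eqref{lim} at $u=\lambda$, which gives the lower bound.

For the second choice, convexity of $h_\theta$ bounds~\eqref{sum} above by $\max_\lambda\Omega(\lambda)$, again apart from the error term. Given $\lambda$, take $u=-2h_\theta'(r_0+x_\lambda)\in[0,1]$. For this $u$, the infimum in~\eqref{lim} is attained at $x_\lambda$, and it is at least $\Omega(\lambda)$ by concavity of $\Delta$. This gives the upper bound.

To treat general $L$, consider a mixture $L=(1-w)L^0+wL^1$, with relative entropies $K^0,K^1$, and put $d=h_2(w)+wK^0+wK^1$. Reveal the component of each pattern, delete those from $L^1$, and replace them by patterns from $L^0$. This shows that $|s_N-s_N^0|\le pd/N$. By~\eqref{mix}, also $|\Psi-\Psi^0|\le d$.

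By truncation and mollification, choose densities $L^{(n)}$ of the smooth kind above, with $L^{(n)}\to L$ in $L^1(\D x)$ and $L^{(n)}\ln L^{(n)}$ uniformly integrable. Both $L$ and $L^{(n)}$ are mixtures with the common part $(1-w)L^0=\min(L,L^{(n)})$. For each of them $d\to0$, by uniform integrability. So~\eqref{lim} passes to $L$.

\paragraph{The overlaps.}
Let $u(\alpha)$ be unique, write $q=R_G$, and put $\zeta(x)=\phi(a)-\E\phi(a\tanh(x+\sqrt xz))$. Uniformly in $x\in[0,\infty]$,
\[
h_\theta(r+x)=h(x)-rv(x)/2-\theta\zeta(x)+o(r+\theta).
\]
As $r,\theta\to0$, the maximizers in~\eqref{lim} tend to $u(\alpha)$, and near-minimizers $x$ at $u=u(\alpha)$ tend to $\hat R_G$ in $[0,\infty]$. Using $u=u(\alpha)$ for a lower bound and $x=v^{-1}(u)$ for an upper bound, we get
\[
s(\alpha,r,\theta)=s(\alpha)-r\,u(\alpha)/2-\theta\zeta(\hat R_G)+o(r+\theta).
\]

Let $\eta_N\to0$ so slowly that the errors in~\eqref{over} and~\eqref{lim} are $o(\eta_N)$. Choose $r_N\in[\eta_N,2\eta_N]$ at which the integrand of~\eqref{over}, with $\theta=0$, tends to zero. By convexity and the expansion above, $u_N\to u(\alpha)$ at both $(r_N,0)$ and $(r_N,\eta_N)$. In the same way, $\partial_\theta s_N\to-\zeta(\hat R_G)$ at the second point. The two posterior means thus differ by $o(N)$ in mean square. From now on $Y$ refers to $(r_N,0)$. We have shown that
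\begin{equation}\label{withY}
Q\to q\ \text{in probability},\quad\E\|C\|=o(N),\quad\E\phi(am_1)\to\E\phi\big(a\tanh(\hat R_G+\hat R_G^{1/2}z)\big).
\end{equation}

It remains to remove $Y$. Let $\nu$ be a subsequential limit law of the signed Gibbs overlap $Q_0$ given $D$ alone. The moment $\E Q^{2j}=N^{-2j}\E|\E[\bm B^{\otimes2j}|D,Y]|^2$ can only decrease when $Y$ is dropped. Hence $\nu$ is supported on $[-q,q]$.

Let $\bm\xi$ be a new pattern. With and without $Y$, the entropy is convex in $t$ and tends to $s(t)$, which is differentiable at $\alpha$. The two slopes therefore have the same limit, and
\[
\sI(Y;\bm\xi|D)=\sI(\bm B;\bm\xi|D)-\sI(\bm B;\bm\xi|D,Y)\to0 .
\]
Draw $\bm J'$ from the posterior given $(D,Y)$. By~\eqref{withY}, the law of $\bm J'\cdot\bm\xi/\sqrt N$ tends to $\mathcal P_q$. By Pinsker's inequality, the limit is unchanged if $\bm\xi$ is made independent of $Y$ given $D$. In that case $\bm\xi$ is generated by an independent Gibbs vector. Hence
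\[
\mathcal P_q=\int\mathcal P_\rho\,\nu(d\rho),\qquad\text{and so}\qquad\Psi(q^2)\le\int\Psi(\rho^2)\,\nu(d\rho).
\]
Since $\Psi$ is strictly increasing, $\nu$ is supported on $\{-q,q\}$. If $q>0$ and $\nu(\{-q\})>0$, then $\mathcal P_{-q}=\mathcal P_q$, and characteristic functions show that $U$ is even. This proves the claim on the Gibbs overlap.

If $U$ is not even, then $\E|\bm m-\bm M|^2=N(\E Q-\E Q_0)=o(N)$. If $U$ is even, then
\[
\E\big\|\bm m\bm m^T+C-\E[\bm B\bm B^T|D]\big\|^2=N^2(\E Q^2-\E Q_0^2)=o(N^2).
\]
By the definition of $\bm M$, this gives $\E\|\bm M\bm M^T-\bm m\bm m^T\|=o(N)$. We also have
\[
\min_\pm|\bm M\pm\bm m|^2\le\sqrt2\,\|\bm M\bm M^T-\bm m\bm m^T\|.
\]
In both cases, therefore, $\bm M$ and $\bm m$ agree up to $o(N)$ in mean square, after a change of sign in the even case.

Consequently $|\bm M|^2/N\to q$. Also $|M_i|\le1$, and the last limit in~\eqref{withY} holds with $m_1$ replaced by a uniformly chosen $M_i$. This is true for every $a\in(0,1)$, so the series of $\phi$ identifies the limit law of $|M_i|$ as that of $|\tanh(\hat R_G+\hat R_G^{1/2}z)|$.

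Finally, any estimator of norm $\sqrt N$ satisfies
\[
\E[\bm J\cdot(\bm B-\bm m)]^2\le N\,\E\|C\|=o(N^2).
\]
Its expected overlap with $\bm B$ is thus its expected overlap with $\bm M$, up to a uniform $o(1)$. The maximum of the latter is $\E|\bm M|/\sqrt N$ on the sphere and $\E\sum_i|M_i|/N$ on the hypercube. With~\eqref{ident}, these have the stated limits. \qed

\end{document}
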